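\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\SubE}{\mathsf{SubE}}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks

\title{Minimax regret for sums of random variables\\ in Poisson empirical Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Favaro, Fortini and Jana asked which properties of a utility function $u$ determine the minimax regret for estimating $\sum_{i\le n}u(X_i,\theta_i)$ from Poisson counts $X_i$ with latent means $\theta_i$. We answer this question for unrestricted priors. Regard $\E_\theta u(X,\theta)$ as a function of $2\sqrt\theta$, and let $E$ be its uniform distance from the entire functions of exponential type $\sqrt{\log n}$. We prove finite-sample lower and upper bounds in terms of such distances. They match up to logarithmic factors for every $u$, give regret of order $nE^2$ at regular nonparametric rates, and give $(1+o(1))nE^2$ at regular subpolynomial rates. We also find the polynomial exponent of the regret for every $u$, under both unrestricted and subexponential priors. Over unrestricted priors no single estimate of the prior can serve all sums: every $g$-modeling procedure fails to be uniformly consistent for some sum that has bounded minimax regret. Finally, we determine the regret for the number of counts that exceed their means, where the known lower bound was $\sqrt n$. Under a local mass condition its order is $n(\log\log n/\log n)^2$ for compactly supported priors, $n(\log\log n)^2/\log n$ for subexponential priors, and $n/(\log n)^{1/3}$ with no tail condition. For bounded densities we obtain the exact constants in the first two cases.
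\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem setting}

Let $\theta_1,\dots,\theta_n$ be independent draws from an unknown prior $G$ on $\R_+$. Given these, let $X_1,\dots,X_n$ be independent, with $X_i$ distributed according to $p_{\theta_i}(x)=e^{-\theta_i}\theta_i^x/x!$. Only the counts are observed, and the quantity of interest is
\[
S_n=\sum_{i=1}^n u(X_i,\theta_i)
\]
for a known utility function $u$. In the example of \citet{R77}, $X_i$ counts the accidents of a driver with accident rate $\theta_i$. The choice $u=\theta I(x\le\kappa)$ adds up the rates of the drivers with a good record. The choice $u=I(x>\theta)$ gives the \emph{above-average sum}, the number of drivers who had an unlucky year. Throughout, $u$ is measurable and $\|u\|^2:=\sup_\theta\E_\theta u(X,\theta)^2<\infty$.

If $G$ were known, one would use $\hat S_n(G)=\E_G[S_n\mid X_1,\dots,X_n]$. Following \citet{FFJ}, we allow $m\ge0$ additional counts from the same mixture and define the minimax regret over a class $\mathcal C$ of priors by
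\[
\mathcal R_{n,m}(u,\mathcal C)=\inf_{\hat S}\sup_{G\in\mathcal C}\frac1n\E_G\big(\hat S-\hat S_n(G)\big)^2 .
\]
Here $\hat S$ may use all $N=n+m$ counts. Bounded regret means accuracy at the parametric scale, while regret of order $n$ means that $S_n/n$ has no uniformly consistent estimate. We write $\mathcal P$ for the class of all priors, $\mathcal P[0,h]$ for those on $[0,h]$, and $\SubE(s)$ for those with $G((t,\infty))\le2e^{-t/s}$ for all $t>0$. Rates quoted for the regret refer to $m=O(n)$.

\subsection{Background on sums of random variables}

The ``$u,v$'' method of \citet{R88} estimates $S_n$ by $\sum_iv(X_i)$, where
\begin{equation}\label{uv}
\E_\theta v(X)=U(\theta):=\E_\theta u(X,\theta)\qquad\text{for all }\theta\ge0 .
\end{equation}
\citet{Z05} developed the corresponding efficiency theory. For many sums, including the above-average sum, \eqref{uv} has no solution. One can then use $g$-modeling \citep{Ef14}, that is, report $\hat S_n(\hat G)$ for an estimate $\hat G$ of the prior. \citet{FF} study a recursive choice of $\hat G$, and \citet{FFJ} study minimum-distance estimates. The latter paper proves consistency for general $u$ and finite-sample bounds for the two utilities above. For the above-average sum it gives a lower bound of order $n/\sqrt N$, and upper bounds under a local mass condition combined with a self-normalized representation condition. It ends by asking which properties of $u$ determine the minimax regret, and whether a procedure can adapt to them.

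Three other lines of work are close to ours. First, the minimax risk of a linear functional is equivalent to a modulus of continuity \citep{DL,PW19}. The modulus still has to be evaluated. \citet{PW19} do this by complex analysis, up to logarithmic factors, for the species problem and related functionals. Second, best polynomial approximation determines the risk of several nonsmooth functionals \citep{LNS,CL,JVHW,WY}. We use the same duality between approximation and indistinguishable priors. Third, logarithmic rates for smooth Poisson mixing densities are classical \citep{Z95,H97,RR}, and \citet{TP} compare distances between Poisson mixtures and between Gaussian mixtures. \citet{KPT} treat the different problem of estimating a function of each $\theta_i$ separately.

\subsection{Preview of our contributions}

We first identify the property of $u$ that controls the regret over $\mathcal P$. In effect, $N$ counts reveal the cosine transform of the law of $2\sqrt\theta$ up to frequency $\sqrt{\log N}$ and no further. Theorem~\ref{main} makes this precise with absolute constants. It yields exact orders, with no logarithmic loss, in the polynomial regime, and exact constants in the subpolynomial regime. Theorem~\ref{exponent} reads the exponent of the regret from the growth of $U$ in the complex plane, for both $\mathcal P$ and $\SubE(s)$.

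We then show that adaptation through $g$-modeling is impossible over $\mathcal P$ (Theorem~\ref{nog}). The result covers maximum likelihood, minimum distance and nonparametric Bayes procedures alike.

Finally, Theorem~\ref{above} gives the minimax regret of the above-average sum under the local mass condition alone. It is within logarithmic factors of $n$, and those factors depend on the tails of the prior. The regular minimum-distance procedures of \citet{FFJ} attain the optimal order, without the self-normalized representation condition.

\subsection{Organization of the paper}

Section~\ref{s2} introduces approximate ``$u,v$'' estimates and two inequalities for the Poisson kernel. Section~\ref{s3} treats general utility functions, Section~\ref{s4} treats $g$-modeling, and Section~\ref{s5} treats the above-average sum. Section~\ref{s6} lists what remains open. The appendices contain the proofs.

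\section{Approximate ``$u,v$'' estimation}\label{s2}

\subsection{Reduction to a linear functional}

For a finite signed measure $\Delta$, write $\Delta(U)=\int U\,d\Delta$ and $f_\Delta(x)=\int p_\theta(x)\Delta(d\theta)$, and let $\|\Delta\|$ be its total variation norm. Define
\[
\eps_N(\mathcal C)^2=\inf_{\hat T}\sup_{G\in\mathcal C}\E_G\big(\hat T-G(U)\big)^2,
\]
where $\hat T$ is based on $N$ counts. The oracle $\hat S_n(G)$ has mean $nG(U)$ and variance at most $n\|u\|^2$. The triangle inequality in $L^2$ therefore gives
\begin{equation}\label{reduction}
\big|\mathcal R_{n,m}(u,\mathcal C)^{1/2}-\sqrt n\,\eps_N(\mathcal C)\big|\le\|u\| .
\end{equation}
Thus the regret is bounded exactly when $n\eps_N^2$ is bounded, and $\mathcal R_{n,m}\sim n\eps_N^2$ when $n\eps_N^2\to\infty$. We state most results for $\eps_N$.

An \emph{approximate ``$u,v$'' estimate} of $G(U)$ is the average of $v(X)$ over the $N$ counts, for a function $v$ that need only satisfy \eqref{uv} approximately. Multiplying it by $n$ gives an estimate of $S_n$.

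\subsection{Band-limited functions and the Poisson kernel}

Put $r=2\sqrt\theta$, and write $z=r+iy$ for the corresponding complex variable. This scale is natural because of the identity
\begin{equation}\label{modulus}
|p_{z^2/4}(x)|=e^{y^2/2}\,p_{|z|^2/4}(x).
\end{equation}
Let $B_\sigma$ be the space of even entire functions of exponential type at most $\sigma$ that are real and bounded on $\R$. Its elements satisfy $|W(z)|\le\|W\|_\infty e^{\sigma|y|}$, where $\|\cdot\|_\infty$ is the supremum over all real points. In particular, $B_0$ consists of the constants.

The first lemma shows that high frequencies of the prior are almost invisible. The bound is pointwise in $x$.

\begin{lemma}\label{high}
Let $\sigma\ge1$, and let $\nu$ be a finite signed measure on $\R$ whose Fourier transform vanishes on $[-\sigma,\sigma]$. Let $\Delta$ be its image under $r\mapsto r^2/4$. There is a prior $Q$ such that
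\[
|f_\Delta(x)|\le5e^{-\sigma^2/2}\|\nu\|\,f_Q(x)\qquad\text{for all }x .
\]
\end{lemma}

The second lemma shows that low frequencies can be estimated at the matching cost. For an even entire function $W$, define
\[
v_W(x)=\frac{d^x}{d\theta^x}\big[e^\theta W(2\sqrt\theta)\big]_{\theta=0},
\qquad\text{so that}\qquad \E_\theta v_W(X)=W(2\sqrt\theta).
\]

\begin{lemma}\label{low}
There is an absolute constant $C$ such that the following hold for every $W\in B_\tau$ with $\|W\|_\infty\le1$.
\begin{itemize}
\item[(a)] $\sup_x|v_W(x)|\le C(1+\tau)e^{\tau^2/2}$.
\item[(b)] For every $\sigma\ge\max\{1,\tau\}$ there is a function $v$ with
\[
\sup_\theta\big|\E_\theta v(X)-W(2\sqrt\theta)\big|\le2e^{-(\sigma^2-\tau^2)/2},\qquad
\sup_x|v(x)|\le C(1+\sigma^2-\tau^2)e^{\tau^2/2}.
\]
\end{itemize}
\end{lemma}

Both lemmas are proved in Appendix~\ref{A}. The factor $1+\tau$ in (a) would cost a power of $\log N$. Part (b) removes it near the cutoff, by subtracting the multiple of $\cos\sigma z$ that makes $W$ vanish at $z=i\sigma$.

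\section{Minimax regret for general utility functions}\label{s3}

\subsection{Finite-sample lower and upper bounds}

Let $F(r)=U(r^2/4)$ for $r\in\R$, and define
\[
E_k=\min_{W\in B_{\sqrt k}}\|F-W\|_\infty,\qquad k=0,1,2,\dots
\]
The minimum exists by Montel's theorem. From now on $N\ge3$, $\lambda=\log N$ and $K=\lfloor\lambda\rfloor$.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following hold for every $u$ and $N$.
\begin{itemize}
\item[(a)] For every $k\ge0$,
\[
\eps_N(\mathcal P)\ge C^{-1}\min\{1,e^{(k-\lambda)/2}\}E_k
\qquad\text{and}\qquad
\eps_N(\mathcal P)\ge\big(1-5e^{(\lambda-k)/3}\big)E_k .
\]
\item[(b)] For every $0\le k\le K$,
\[
\eps_N(\mathcal P)\le E_k+C\sum_{0\le j<k}(\lambda-j)e^{(j-\lambda)/2}E_j ,
\]
and an approximate ``$u,v$'' estimate achieves this bound.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
\begin{itemize}
\item[(a)] For every $u$, with $\Lambda_N=\max_{j\le K}e^{(j-\lambda)/2}E_j$,
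\[
C^{-1}\Lambda_N\le\eps_N(\mathcal P)\le C\lambda^2\Lambda_N .
\]
\item[(b)] Let $\rho_k>0$ satisfy $\rho_j\le Ae^{\gamma(k-j)}\rho_k$ for all $j\le k$, for some $A<\infty$ and $\gamma<1/2$. Then $\eps_N(\mathcal P)=O(\rho_K)$ if and only if $E_k=O(\rho_k)$. If $E_k\asymp\rho_k$, then $\eps_N(\mathcal P)\asymp E_K$.
\item[(c)] If $E_k>0$ for all $k$ and $E_{k+1}/E_k\to1$, then $\eps_N(\mathcal P)/E_K\to1$.
\end{itemize}
\end{corollary}

See Appendix~\ref{B1} for the proofs. Classical approximation theory \citep{Ak} now translates directly into statements about regret. By the theorems of Jackson and Bernstein, for $0<\alpha<1$,
\[
\mathcal R_{n,m}(u,\mathcal P)=O\Big(\frac n{(\log n)^\alpha}\Big)
\quad\Longleftrightarrow\quad
\sup_{\theta\ne\theta'}\frac{|U(\theta)-U(\theta')|}{|\sqrt\theta-\sqrt{\theta'}|^\alpha}<\infty .
\]
For $u=1/(1+\theta)$, Bernstein's formula for the function $1/(4+r^2)$ gives $E_k=\frac12e^{-2\sqrt k}$. The regret is therefore asymptotic to $\frac n4e^{-4\sqrt{\log n}}$.

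The same conclusions hold for the risk $n^{-1}\E(\hat S-S_n)^2$ when $m=0$ and $\theta_1,\dots,\theta_n$ are arbitrary constants. Indeed, the bias and variance bounds behind Theorem~\ref{main}(b) are uniform in $\theta$, and a supremum over fixed means dominates every average over them.

\subsection{The exponent of the regret}

Let $\alpha(u,\mathcal C)$ be the supremum of the $\gamma\in(0,1)$ for which $\eps_N(\mathcal C)^2=O(N^{-\gamma})$, or equivalently for which the regret is $O(n^{1-\gamma})$. We use the convention $\sup\emptyset=0$. For the subexponential class, put
\begin{equation}\label{const}
a=\frac1s,\quad b=1+a,\quad c=\sqrt{ab},\quad t_s=\operatorname{arsinh}\sqrt a,\quad
\Phi_t(\zeta)=\frac{c\,(|\zeta|-\cosh t\,\Re\zeta)}{\sinh t}.
\end{equation}

\begin{theorem}\label{exponent}
\begin{itemize}
\item[(a)] $\alpha(u,\mathcal P)$ is the supremum of the $\gamma\in(0,1)$ for which $U$ has an entire extension with
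\[
|U(\zeta)|\le C_\gamma\exp\{(|\zeta|-\Re\zeta)/\gamma\},\qquad\zeta\in\mathbb C .
\]
\item[(b)] $\alpha(u,\SubE(s))$ is the supremum of the $\gamma\in(0,1)$ for which $U$ has an entire extension with
\[
|U(\zeta)|\le C_\gamma\exp\{a\Re\zeta+\Phi_{\gamma t_s}(\zeta)\},\qquad\zeta\in\mathbb C .
\]
\item[(c)] $\eps_N(\mathcal P)^2=O(1/N)$ if and only if \eqref{uv} has a solution with $\sup_\theta\E_\theta v(X)^2<\infty$.
\end{itemize}
\end{theorem}

See Appendix~\ref{B2} for the proof. Part (c) is a minimax form of the differentiability criterion of \citet{vdV} and \citet{Z05}, included to complete the classification.

As an example, take $u=I(x\le\kappa)e^{-t\theta}$, which predicts the number of good drivers who have no accident in the next $t$ years. Part (a) gives the exponent $\min\{1,2/(1+t)\}$. This agrees with the elbow found by \citet{PW19} in the species problem.

\section{A limitation of $g$-modeling}\label{s4}

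The estimate in Theorem~\ref{main} is tailored to $u$, whereas $g$-modeling uses one fitted prior for all sums. If $u$ depends on $\theta$ alone, then $\hat S_n(\hat G)=n\widetilde G(u)$, where $\widetilde G=n^{-1}\sum_i\hat G(\cdot\mid X_i)$ is a probability measure that does not depend on $u$. The posterior mean of $S_n$ under any prior on $G$ has the same form.

Consider the utilities $u_\omega(\theta)=\cos(2\omega\sqrt\theta)$. By Lemma~\ref{low}(a), the ``$u,v$'' method has bounded regret over $\mathcal P$ for each fixed $\omega$.

\begin{theorem}\label{nog}
Let $\widetilde G$ be any probability measure on $\R_+$ computed from the $N$ counts. Let $R_{n,m}(\omega)$ be the maximal regret over $\mathcal P$ of the estimate $n\widetilde G(u_\omega)$ for the utility $u_\omega$. Then, for all $n\ge1$ and $m\ge0$,
\[
\int R_{n,m}(\omega)\phi(\omega)\,d\omega\ge\frac n{50},
\]
where $\phi$ is the standard normal density. Consequently, for every sequence of such procedures and every sequence $m_n$, the set of $\omega$ with $\limsup_nR_{n,m_n}(\omega)/n\ge1/50$ has positive measure.
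\end{theorem}

See Appendix~\ref{Cc} for the proof. For individual means under a moment condition, \citet{SW} show that $g$-modeling outperforms Robbins' $f$-modeling estimate. For sums over unrestricted priors the comparison is reversed. The priors in our proof are widely spread, so there is no conflict with the consistency results of \citet{FFJ}.

\section{Minimax regret for the above-average sum}\label{s5}

\subsection{Exact asymptotics}

In this section $u(x,\theta)=I(x>\theta)$. The function $U(\theta)=\mathbb P_\theta(X>\theta)$ jumps down by
\[
d_j=e^{-j}j^j/j!\sim(2\pi j)^{-1/2}
\]
at each positive integer $j$. Appendix~\ref{D2} shows that $E_k\to d_1/2$, so Corollary~\ref{cor}(c) gives $\mathcal R_{n,m}(u,\mathcal P)\sim n/(4e^2)$. Uniform consistency therefore requires a restriction on the prior near the integers.

Let $\mathcal L_L$ be the class of priors with $G([j-\delta,j+\delta])\le2L\delta$ for all integers $j\ge0$ and all $\delta\in(0,1]$. This is the local mass condition of \citet[Assumption 5.1]{FFJ}, imposed at every integer. It contains the class $\mathcal D_L$ of priors with a density bounded by $L$. For $q\ge0$ and a fixed $M>L^{-q}/(q+1)$, let $\mathcal M_q=\{G:\int\theta^q\,dG\le M\}$. Note that $\mathcal M_0=\mathcal P$.

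\begin{theorem}\label{above}
The following hold as $N\to\infty$.
\begin{itemize}
\item[(a)] If $h>1$ and $Lh>1$, then
\[
\eps_N(\mathcal D_L\cap\mathcal P[0,h])^2\sim
\Big(\frac{\pi L}4\sum_{1\le j<h}d_j\sqrt{j(h-j)}\Big)^2\Big(\frac{\log\log N}{\log N}\Big)^2 .
\]
\item[(b)] If $Ls\ge1$, then
\[
\eps_N(\mathcal D_L\cap\SubE(s))^2\sim
\frac{\pi L^2s^3\operatorname{arsinh}(s^{-1/2})}{128\sqrt{1+s}}\cdot\frac{(\log\log N)^2}{\log N}.
\]
\item[(c)] For every $q\ge0$,
\[
\eps_N(\mathcal D_L\cap\mathcal M_q)^2\asymp(\log N)^{-(2q+1)/(2q+3)} .
\]
\end{itemize}
In each case the order is unchanged if $\mathcal D_L$ is replaced by $\mathcal L_L$.
\end{theorem}

See Appendix~\ref{D} for the proof. By \eqref{reduction}, the regret is asymptotic to $n$ times the left-hand sides. The logarithmic scale in (a) is familiar from mixing density estimation \citep{H97,RR}. The rates in (b) and (c) arise from the accumulation of jumps. At resolution $1/\sigma$ in the variable $2\sqrt\theta$, each integer near which the prior can put enough mass contributes an error of order $1/\sigma$. There are about $s\log\sigma$ such integers in (b), and of the order of $\sigma^{2/(2q+3)}$ in (c).

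The lower bound $n/\sqrt N$ of \citet{FFJ} leaves room for bounded regret with $m\asymp n^2$ training counts. By (a), bounded regret requires $\log m\gtrsim\sqrt n\log n$, even for bounded densities on an interval. Comparison with their Theorem 5.2(a) also shows that their self-normalized representation condition fails on $\mathcal D_L\cap\mathcal P[0,h]$.

\subsection{Minimum-distance procedures}

\begin{corollary}\label{md}
Let $\mathcal C$ be any of the classes in Theorem~\ref{above}, defined with $\mathcal D_L$ or $\mathcal L_L$, and let $m\asymp n$. Let $\hat G\in\mathcal C$ be computed from the $m$ training counts, and suppose that
\[
\sup_{G\in\mathcal C}\E_G\sum_x\Big(\sqrt{f_{\hat G}(x)}-\sqrt{f_G(x)}\Big)^2=O(m^{-\gamma})
\]
for some $\gamma>0$. Then $\hat S_n(\hat G)$ attains the minimax regret over $\mathcal C$ up to a constant factor.
\end{corollary}

See Appendix~\ref{D4} for the proof. The classes in (a) and (b) are convex and weakly closed. By \citet[Lemma 2.1]{FFJ}, the hypothesis therefore holds for their regular minimum-distance estimates over these classes, including maximum likelihood.

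\section{Concluding remarks}\label{s6}

Over unrestricted priors, the difficulty of a sum is set by the smoothness of $U$ in the variable $2\sqrt\theta$. Exact solutions of the ``$u,v$'' equation account for all sums with bounded regret. Approximate solutions are optimal for the others, to the precision stated in Corollary~\ref{cor}.

Some gaps remain. Close to the parametric rate, or when $E_k$ decays irregularly, our bounds on $\eps_N(\mathcal P)$ may differ by a factor $(\log N)^2$. For general $u$ over $\SubE(s)$ we have found only the exponent. For the above-average sum we have not identified the constants over $\mathcal L_L$ or in Theorem~\ref{above}(c). It would also be useful to know the weakest tail condition under which one fitted prior is optimal for all sums.

\clearpage
\appendix

\section{Proofs of Section~\ref{s2}}\label{A}

\subsection{Proof of Lemma~\ref{high}}

We begin with a dual form of Akhiezer's bound for functions analytic in a strip \citep{Ak}.

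\begin{lemma}\label{strip}
Let $\sigma,\beta>0$, and let $\nu$ be a finite signed measure with $\hat\nu=0$ on $[-\sigma,\sigma]$. There is $\mu\in L^1(\R)$ with $\|\mu\|_1\le2\|\nu\|/\sinh(\beta\sigma)$ such that
\[
\int V\,d\nu=\int\frac{V(t+i\beta)+V(t-i\beta)}2\,\mu(t)\,dt
\]
for every entire $V$ that is bounded on the strip $|y|\le\beta$.
\end{lemma}

\begin{proof}
By the Poisson formula for the strip, the identity holds with $\mu=P*\nu$, where $P(t)=\{2\beta\cosh(\pi t/2\beta)\}^{-1}$. For $\omega\ne0$,
\[
\hat P(\omega)=\frac1{\cosh\beta\omega}=2\sum_{j\ge0}(-1)^je^{-(2j+1)\beta|\omega|}.
\]
For $\rho>0$, the function
\[
k_\rho(t)=\frac{\cos\sigma t}{\cosh\rho\sigma}\cdot\frac\rho{\pi(\rho^2+t^2)}
\]
has $\|k_\rho\|_1\le2e^{-\rho\sigma}$ and $\hat k_\rho(\omega)=e^{-\rho|\omega|}$ for $|\omega|\ge\sigma$. Comparing Fourier transforms gives $\mu=2\sum_j(-1)^jk_{(2j+1)\beta}*\nu$. Summing the norms gives the bound.
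\end{proof}

Apply this lemma with $\beta=\sigma$ and $V(z)=p_{z^2/4}(x)$. If $\mu=0$, then $f_\Delta=0$. Otherwise let $Q$ be the image of $|\mu(t)|\,dt/\|\mu\|_1$ under $t\mapsto(t^2+\sigma^2)/4$. By \eqref{modulus},
\[
|f_\Delta(x)|\le e^{\sigma^2/2}\|\mu\|_1f_Q(x).
\]
Since $2/\sinh(\sigma^2)\le5e^{-\sigma^2}$ for $\sigma\ge1$, Lemma~\ref{high} follows. \qed

\subsection{Proof of Lemma~\ref{low}}

Let $V$ be even, entire and real on $\R$. Then $v_V(0)=V(0)$. For $x\ge1$, let $\Gamma$ be the part of the circle $|z|=2\sqrt x$ in the first quadrant. On $\Gamma$ we have $\Re(z^2/4)=x-y^2/2$. Cauchy's formula on $|\theta|=x$, the symmetries of $V$, and the bound $x!e^x/x^x\le e\sqrt x$ give
\begin{equation}\label{cauchy}
|v_V(x)|\le\frac e\pi\int_\Gamma|V(z)|e^{-y^2/2}|dz| .
\end{equation}
On $\Gamma$ we also have $|dz|\le|dr|+|dy|$ and $r|dr|=y|dy|$. Hence, for $\rho\ge0$,
\begin{equation}\label{arc}
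\int_\Gamma e^{-(y-\rho)^2/4}|dy|\le C,\qquad
\int_\Gamma e^{-(y-\rho)^2/4}(1+r)|dr|\le C(1+\rho).
\end{equation}
For the second bound, use $1+r\le2$ when $r\le1$ and $1+r\le2r$ otherwise.

Since $|W(z)|e^{-y^2/2}\le e^{\tau^2/2-(y-\tau)^2/2}$ on $\Gamma$, part (a) follows from \eqref{cauchy} and \eqref{arc}.

For (b), put $d=\sigma-\tau$. If $d\ge1$, then $\tau\le\sigma^2-\tau^2$, and $v=v_W$ works by (a). Suppose that $d<1$, and let
\[
V(z)=W(z)-w\cos\sigma z,\qquad w=\frac{W(i\sigma)}{\cosh\sigma^2},\qquad v=v_V .
\]
The number $w$ is real and $|w|\le2e^{-d\sigma}\le2e^{-(\sigma^2-\tau^2)/2}$. This is the bias bound, and it also gives $|v(0)|\le3$.

The function $\Psi(z)=e^{i\sigma z}V(z)$ vanishes at $i\sigma$, and for $y\ge0$,
\[
|\Psi(z)|\le e^{-dy}+|w|\le3e^{-d\sigma+d|y-\sigma|}.
\]
Let $l=\sigma/(1+\sigma^2-\tau^2)$, so that $l\le\sigma$ and $dl\le1$. Applying the Schwarz lemma on the disk $|z-i\sigma|\le l$, and the last display outside it, we get
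\[
|\Psi(z)|\le9e^{-d\sigma+|y-\sigma|}\min\{1,|z-i\sigma|/l\},\qquad y\ge0 .
\]
Now $|V(z)|e^{-y^2/2}=|\Psi(z)|e^{\sigma^2/2-(y-\sigma)^2/2}$, and $|z-i\sigma|\le(1+r)(1+|y-\sigma|)$ on $\Gamma$. Therefore
\[
|V(z)|e^{-y^2/2}\le Ce^{\tau^2/2}e^{-(y-\sigma)^2/4}\min\{1,(1+r)/l\}\qquad\text{on }\Gamma .
\]
In \eqref{cauchy}, integrate the first term of the minimum against $|dy|$ and the second against $|dr|$. By \eqref{arc}, $|v(x)|\le Ce^{\tau^2/2}(1+\sigma/l)$, as required. \qed

\section{Proofs of Section~\ref{s3}}

We use Le Cam's two-point bound in the following form. Let $G_\pm\in\mathcal C$, and let $\mathrm{TV}$ be the total variation distance between the two laws of the $N$ counts. Then
\begin{equation}\label{lecam}
\eps_N(\mathcal C)\ge\tfrac12|G_+(U)-G_-(U)|\sqrt{1-\mathrm{TV}},\qquad
\mathrm{TV}^2\le\frac N4\sum_x\frac{(f_{G_+}(x)-f_{G_-}(x))^2}{\min\{f_{G_+}(x),f_{G_-}(x)\}} .
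\end{equation}
The first inequality follows by integrating the sum of the two squared errors against the minimum of the two laws. The second is the usual Hellinger bound. We also have $\mathrm{TV}\le N\|f_{G_+}-f_{G_-}\|_1$.

\subsection{Proofs of Theorem~\ref{main} and Corollary~\ref{cor}}\label{B1}

\paragraph{Lower bound.}
View $B_\sigma$ as a subspace of $\ell^\infty(\R)$, the dual of the space $\ell^1(\R)$ of discrete signed measures. Its unit ball is compact under pointwise convergence by Montel's theorem. By the Krein--\v Smulian theorem, $B_\sigma$ is weak-$*$ closed. Hence
\begin{equation}\label{dual}
E_k=\sup\Big\{\int F\,d\nu:\ \nu\in\ell^1(\R),\ \|\nu\|\le1,\ \nu\perp B_{\sqrt k}\Big\}.
\end{equation}
We may take $\nu$ symmetric. Then $\hat\nu=0$ on $[-\sqrt k,\sqrt k]$, because $\cos\omega r\in B_{\sqrt k}$ for these $\omega$.

Let $\Delta$ be the image of such a $\nu$ under $r\mapsto r^2/4$. It has mass zero, and there is a prior $G_0\ge|\Delta|$. By Lemma~\ref{high}, $|f_\Delta|\le5e^{-k/2}f_Q$ for some prior $Q$; when $k=0$, take $Q=G_0$. For $0<w<1$ and $0<t\le1$, set
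\[
G_\pm=(1-w)(G_0\pm t\Delta)+wQ,\qquad A=5e^{(\lambda-k)/2}.
\]
By \eqref{lecam}, $\mathrm{TV}\le tA/\sqrt w$. Taking the supremum over $\nu$ gives
\[
\eps_N(\mathcal P)\ge(1-w)\,t\,\big(1-tA/\sqrt w\big)_+^{1/2}E_k .
\]
The choice $w=1/4$, $t=\min\{1,1/(4A)\}$ proves the first bound in (a). If $A<1$, the choice $t=1$, $w=A^{2/3}$ gives the factor $(1-A^{2/3})^{3/2}\ge1-5e^{(\lambda-k)/3}$. If $A\ge1$, the second bound in (a) is trivial.

\paragraph{Upper bound.}
Let $W_j\in B_{\sqrt j}$ attain $E_j$. Then $W_0$ is constant and $\|W_{j+1}-W_j\|_\infty\le2E_j$. For $j<k$, apply Lemma~\ref{low}(b) to $W_{j+1}-W_j$, after rescaling, with $\tau^2=j+1$ and $\sigma^2=\lambda$. Call the resulting function $v_j$, and put $v=W_0+\sum_{j<k}v_j$. Then
\begin{align*}
\sup_\theta|\E_\theta v(X)-U(\theta)|&\le E_k+4\sum_{j<k}e^{(j+1-\lambda)/2}E_j,\\
N^{-1/2}\sup_x|v(x)-W_0|&\le2C\sum_{j<k}(\lambda-j)e^{(j+1-\lambda)/2}E_j .
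\end{align*}
These bound the bias and the standard deviation of the average of $v$, which proves (b). \qed

\paragraph{Proof of the corollary.}
Parts (a) and (b) follow from the first lower bound and from the upper bound with $k=K$. For (b) we use $\sum_i(i+1)e^{-(1/2-\gamma)i}<\infty$, and the fact that every $k\ge1$ equals $K$ for some $N$.

In (c), the sequence $\rho_k=E_k$ satisfies the condition of (b) with $\gamma=1/4$. Fix an integer $D$. Use the second lower bound with $k=K+D$ and the upper bound with $k=K-D$. All limit points of $\eps_N/E_K$ then lie between $1-5e^{(1-D)/3}$ and $1+C'\sum_{i>D}(i+1)e^{-i/4}$, where $C'$ does not depend on $D$. Let $D\to\infty$. \qed

\subsection{Proof of Theorem~\ref{exponent}}\label{B2}

\subsubsection{Unrestricted setting}

The growth condition in (a) says that $F$ is entire with $|F(z)|\le Ce^{y^2/(2\gamma)}$. If it holds, then \eqref{dual} and Lemma~\ref{strip} with $\beta=\gamma\sqrt k$ give $E_k=O(e^{-\gamma k/2})$. By Corollary~\ref{cor}(b), $\eps_N^2=O(N^{-\gamma})$.

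Conversely, if $\eps_N^2=O(N^{-\gamma})$, the same corollary gives $E_k=O(e^{-\gamma k/2})$. The $k$th term of the series $F=W_0+\sum_{k\ge1}(W_k-W_{k-1})$ is then bounded at $z$ by
\[
Ce^{-\gamma k/2+\sqrt k|y|}\le Ce^{-(\gamma-\gamma')k/2}e^{y^2/(2\gamma')}
\]
for every $\gamma'\in(0,\gamma)$. So the growth condition holds for every such $\gamma'$. This proves (a).

Sufficiency in (c) is immediate. For necessity, suppose that $\eps_N\le A/\sqrt N$ for all $N$. Fix $\theta_0$, and let $Q$ be the equal mixture of $\delta_{\theta_0}$ and the standard exponential law. Let $\Delta\ne0$ be finitely supported with mass zero and $\|\Delta\|\le1$. Then $D^2=\sum_xf_\Delta(x)^2/f_Q(x)$ is finite and positive. Apply \eqref{lecam}, for large $N$, to
\[
G_\pm=\tfrac12Q+\tfrac12(G_0\pm t\Delta),\qquad G_0\ge|\Delta|,\quad t=1/(D\sqrt{2N}).
\]
This gives $|\Delta(U)|\le4AD$. By the Riesz representation theorem in $L^2(f_Q)$, there is $v$ with $\sum_xv(x)^2f_Q(x)\le16A^2$ and
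\[
U(\theta)-U(0)=\E_\theta v(X)-v(0)\qquad\text{for all }\theta .
\]
Thus $v^*=v-v(0)+U(0)$ solves \eqref{uv}. Since $f_Q\ge p_{\theta_0}/2$ and $f_Q(0)\ge1/4$, the moment $\E_{\theta_0}v^*(X)^2$ has a bound that does not depend on $\theta_0$. By uniqueness of power series, $v^*$ does not depend on $\theta_0$ either. This proves (c).

\subsubsection{Subexponential setting}

We use Laguerre functions, as \citet{CG} and \citet{PW21} do in other Poisson mixture problems. Perturbing an exponential prior along these functions follows the construction of the latter paper.

With the notation \eqref{const}, let $\ell_k(\zeta)=e^{-c\zeta}L_k(2c\zeta)$, where $L_k$ is the Laguerre polynomial. The functions $\sqrt{2c}\,\ell_k$ form an orthonormal basis of $L^2(\R_+)$, and $|\ell_k|\le1$ on $\R_+$. For $g\in L^2(\R_+)$, write $g_k=2c\int g\ell_k$.

\begin{lemma}\label{lag}
Let $t>0$ and $0<\delta<t_s$. The following hold with $C=C(s,t,\delta)$.
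\begin{itemize}
\item[(i)] $|\ell_k(\zeta)|\le Ce^{kt+\Phi_t(\zeta)}$ for all $\zeta\in\mathbb C$.
\item[(ii)] If $g$ is entire and $|g|\le e^{\Phi_t}$, then $|g_k|\le Ce^{-k(t-\delta)}$.
\item[(iii)] There is $v_k$ with $\E_\theta v_k(X)=e^{a\theta}\ell_k(\theta)$, and every $G\in\SubE(s)$ satisfies
\[
\int e^{a\theta}|\ell_k|\,dG\le Ce^{k\delta},\qquad\big(\E_Gv_k(X)^2\big)^{1/2}\le Ce^{k(t_s+\delta)} .
\]
\item[(iv)] Let $g\in L^2(\R_+)$ have $g_j=0$ for $j<k$. Put $\bar g=a\int e^{-a\theta}g\,d\theta$ and $\Delta=e^{-a\theta}(g-\bar g)\,d\theta$. Then $\Delta$ has mass zero and
\[
|\bar g|+\Big(\sum_xf_\Delta(x)^2b^x\Big)^{1/2}\le C\|g\|_2\,e^{-k(t_s-\delta)} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The generating function of the Laguerre polynomials gives, for $|w|<1$,
\[
\sum_kw^k\ell_k(\zeta)=\frac{e^{-\xi(w)\zeta}}{1-w},\qquad\xi(w)=c\,\frac{1+w}{1-w}.
\]
The map $\xi$ sends $\{|w|\le e^{-t}\}$ onto the closed disk $D_t$ with center $B=c\coth t$ and radius $A=c/\sinh t$. It sends $\{|w|<e^t\}$ onto the complement of $-D_t$ in the Riemann sphere. Moreover, $\Phi_t(\zeta)=\max_{\xi\in D_t}\Re(-\xi\zeta)$, and $D_{t_s}$ has center $b$ and radius $\sqrt b$. Cauchy's estimate on $|w|=e^{-t}$ proves (i).

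In (ii), the function $H(\zeta)=e^{B\zeta}g(\zeta)$ satisfies $|H(\zeta)|\le e^{A|\zeta|}$, so $|H^{(j)}(0)|\le e\sqrt{j+1}\,A^j$. Integrating its Taylor series term by term gives
\[
\sum_kg_kw^k=\frac{2c}{1-w}\sum_j\frac{H^{(j)}(0)}{(\xi(w)+B)^{j+1}} .
\]
The right side is analytic in $|w|<e^t$, the singularity at $w=1$ being removable. On smaller disks it is bounded uniformly in $g$. This proves (ii).

The first bound in (iii) follows from (i) with $t=\delta$, because $\Phi_\delta(\theta)=-c\theta\tanh(\delta/2)$ on $\R_+$. Let $v_k(x)$ be the coefficient of $w^k$ in $(b-\xi(w))^x/(1-w)$. It has the stated mean, since $\E_\theta(b-\xi)^X=e^{(a-\xi)\theta}$. Cauchy's estimate on $|w|=e^{-t_s-\delta}$ gives $|v_k(x)|\le Ce^{k(t_s+\delta)}\rho^x$ for some $\rho<\sqrt b$. Also $f_G(x)\le2b^{-x}$: for $x\ge1$,
\[
f_G(x)=\int\partial_\theta p_\theta(x)\,G((\theta,\infty))\,d\theta\le2\int p_\theta(x-1)e^{-a\theta}d\theta=2b^{-x}.
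\]
The second bound in (iii) follows.

For (iv), the number $f_j(x)=\int p_\theta(x)e^{-a\theta}\ell_j(\theta)\,d\theta$ is the coefficient of $w^j$ in the function $(b+\xi(w))^{-x-1}/(1-w)$, which is analytic in $|w|<e^{t_s}$. Hence $|f_j(x)|\le Ce^{-j(t_s-\delta)}\rho^{-x}$ for some $\rho>\sqrt b$. Since $|g_j|\le C\|g\|_2$, the mixture $f=\sum_{j\ge k}g_jf_j$ of $e^{-a\theta}g\,d\theta$ obeys the stated bound. So do $\bar g=a\sum_xf(x)$, by the Cauchy--Schwarz inequality, and $f_\Delta(x)=f(x)-\bar g\,b^{-x-1}$.
\end{proof}

To prove Theorem~\ref{exponent}(b), put $g=e^{-a\theta}U$ and let $\delta>0$ be small. If the growth condition holds for $\gamma$, then $|g_k|\le Ce^{-k(\gamma t_s-\delta)}$ by (ii), and $g=\sum g_k\ell_k$ pointwise. Take $v=\sum_{k\le k_N}g_kv_k$, where
\[
k_N=\lambda/(2t_s).
\]
By (iii), both the bias and the standard deviation of the average of $v$ are $O(e^{-k_N(\gamma t_s-2\delta)})$. Letting $\delta\to0$ shows that $\alpha(u,\SubE(s))\ge\gamma$.

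Conversely, suppose that $\eps_N(\SubE(s))^2=O(N^{-\gamma})$. Then $U$ is continuous. Otherwise \eqref{lecam}, applied to $(1-w)\delta_0+w\delta_\theta$ and $(1-w)\delta_0+w\delta_{\theta'}$ with $w$ small and $\theta'\to\theta$, would bound $\eps_N$ away from zero.

Let $\Delta$ be the measure that (iv) associates with the function $\ell_k$, and put $G_\pm=ae^{-a\theta}d\theta\pm\frac a4\Delta$. These priors lie in $\SubE(s)$ and satisfy $f_{G_\pm}(x)\ge\frac a2b^{-x-1}$. For $N=\lceil e^{2k(t_s-2\delta)}\rceil$, (iv) gives $\mathrm{TV}\to0$ as $k\to\infty$. By \eqref{lecam},
\[
|g_k|\le C\eps_N+Ce^{-k(t_s-\delta)}\le Ce^{-\gamma k(t_s-2\delta)} .
\]
By (i), the series $\sum g_k\ell_k$ is entire and is $O(e^{\Phi_t})$ for every $t<\gamma t_s$. It equals $g$ on $\R_+$ by continuity. \qed

\section{Proof of Theorem~\ref{nog}}\label{Cc}

Fix $n$ and $m$. All limits below are as $T\to\infty$. Let $G_0$ be the prior under which $\log r$ is uniform on $[T,2T]$, where $r=2\sqrt\theta$. For $\omega\ne0$, define the prior $G_\omega$ by
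\[
dG_\omega=Z_\omega^{-1}(1-\cos\omega r)\,dG_0 .
\]
Integration by parts gives $\int\cos(\omega r)\,dG_0\to0$. Hence $Z_\omega\to1$ and $G_\omega(u_\omega)\to-1/2$.

Under $G_0$, the posterior of $\theta$ given $X=x\ge1$ is the $\mathrm{Gamma}(x,1)$ law restricted to the support of $G_0$. For $X\sim f_{G_0}$, we have $X\to\infty$ and the mass removed by this restriction tends to zero, both in probability. With $Y=2\sqrt X$, the posterior law of $r-Y$ therefore tends to the standard normal. Thus, boundedly and in probability,
\[
\frac{f_{G_\omega}(X)}{f_{G_0}(X)}-\big(1-e^{-\omega^2/2}\cos\omega Y\big)\to0 .
\]
Now draw $\omega$ from $\phi$ and then $N$ counts from $f_{G_\omega}$. By dominated convergence, their joint law is within $o(1)$ in total variation of the measure
\[
\phi(\omega)\,d\omega\prod_{i=1}^N\big(1-e^{-\omega^2/2}\cos\omega Y_i\big)f_{G_0}(X_i).
\]

For $\epsilon\in\{-1,0,1\}^N$, let $|\epsilon|$ be the number of nonzero entries. Expanding the product gives, for every $r$,
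\[
\int\cos(\omega r)\prod_i\big(1-e^{-\omega^2/2}\cos\omega Y_i\big)\phi(\omega)\,d\omega
=\sum_\epsilon\frac{(-1/2)^{|\epsilon|}}{\sqrt{1+|\epsilon|}}
\exp\Big\{-\frac{(r-\epsilon\cdot Y)^2}{2(1+|\epsilon|)}\Big\}.
\]
Under $f_{G_0}^{\otimes N}$, the smallest $Y_i$ and the ratios of consecutive order statistics tend to infinity in probability. So the distances between the $3^N$ points $\epsilon\cdot Y$ tend to infinity. The most negative coefficient in the sum is $-2^{-3/2}$. The sum is therefore at least $-2^{-3/2}-o_{\mathbb P}(1)$, uniformly in $r$, and its absolute value is at most $2^N$.

Integrating in $r$ against the probability measure $\widetilde G$, and then over the counts, gives $\E\widetilde G(u_\omega)\ge-2^{-3/2}-o(1)$. On the other hand, $\E\hat S_n(G_\omega)/n\to-1/2$. By Jensen's inequality,
\[
\int R_{n,m}(\omega)\phi(\omega)\,d\omega\ge n\big(\tfrac12-2^{-3/2}\big)^2>\frac n{50}.
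\]
The integrand is measurable because $R_{n,m}$ is a supremum of continuous functions. Since $R_{n,m}\le4n$, the last assertion of the theorem follows from the reverse Fatou lemma. \qed

\section{Proofs of Section~\ref{s5}}\label{D}

\subsection{Preliminaries}

Fix $\eta\in(0,1/4)$. Constants may depend on $\eta$ and on the class, and $\eta'$ denotes a positive constant that may change from line to line.

\begin{lemma}\label{ext}
\begin{itemize}
\item[(i)] There is an even Schwartz function $\varphi$, with $\int\varphi=1$ and spectrum in $[-1,1]$, such that $\chi(t)=I(t\ge0)-\int_{-\infty}^t\varphi$ satisfies $\|\chi\|_1\le\pi/2+\eta$.
\item[(ii)] There is an odd Schwartz function $\psi$ with $|\psi|\le1$, $\hat\psi=0$ on $[-1,1]$, and $\int_0^\infty\psi\ge\pi/2-\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
There is an odd entire function $W$ of exponential type $1$ with $\|\operatorname{sgn}-W\|_1=\pi$; see \citet{Va}. Put $\chi_0=(\operatorname{sgn}-W)/2$. Let $\varphi_1$ be any kernel with the first three properties in (i), and let $\chi_1$ correspond to it. Then $\chi_0-\chi_1$ is odd and integrable, with spectrum in $[-1,1]$. Dilating it slightly and multiplying by a wide band-limited cutoff approximates it in $L^1$ by an odd Schwartz function $\rho$ with spectrum in $[-1,1]$. Take $\varphi=\varphi_1-\rho'$, so that $\chi=\chi_1+\rho$.

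For (ii), let $S$ be a Fej\'er mean of $\operatorname{sgn}\sin t=\frac4\pi\sum_{k\text{ odd}}k^{-1}\sin kt$. Let $\rho$ be an even Schwartz function with spectrum in $[-1,1]$ and $|\rho|\le\rho(0)=1$. Take $\psi(t)=S((1+\delta)t)\rho(\delta t)$. As $\delta\to0$, integration by parts gives $\int_0^\infty\sin(k(1+\delta)t)\rho(\delta t)\,dt\to1/k$. Since $\frac4\pi\sum_{k\text{ odd}}k^{-2}=\pi/2$, a Fej\'er mean of high order and a small $\delta$ suffice.
\end{proof}

We treat the three cases of Theorem~\ref{above} together. Write $\theta=\vartheta(r)$, with the following change of variable and critical frequency $\sigma_N$.
\[
\begin{array}{c|c|c|c}
\text{case}&\vartheta(r)&\vartheta'(r_j)&\sigma_N\\\hline
\text{(a)}&h\sin^2(r/2),\quad0\le r\le\pi&\sqrt{j(h-j)}&\lambda/\log\lambda\\
\text{(b)}&r^2/4,\quad r\ge0&\sqrt j&\sqrt{2ck_N}=\sqrt{c\lambda/t_s}\\
\text{(c)}&r^2/4,\quad r\ge0&\sqrt j&\sqrt\lambda
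\end{array}
\]
Here $r_j$ solves $\vartheta(r_j)=j$. In case (a) only the integers $1\le j<h$ occur, and we redefine $U(h)$ by left continuity. This is harmless because priors in $\mathcal L_L$ have no atoms at integers.

Let $F=U\circ\vartheta$ on $\R$. Between integers, $U'(\theta)=p_\theta(\lfloor\theta\rfloor)\le C(1+\theta)^{-1/2}$. So $F$ has a bounded derivative apart from jumps $\mp d_j$ at $\pm r_j$, which repeat periodically in case (a).

Put $\Sigma_J=\sum_{j\le J}d_j\vartheta'(r_j)$. In case (a), $J$ is always the largest integer below $h$. In cases (b) and (c), $\Sigma_J\sim J/\sqrt{2\pi}$. The constants in (a) and (b) amount to the claim
\begin{equation}\label{claim}
\eps_N\sim\frac{\pi L\Sigma_J}{4\sigma_N},\qquad\text{with }J\sim s\log\sigma_N\text{ in case (b)}.
\end{equation}

\subsection{Upper bounds in Theorem~\ref{above}}\label{D2}

\paragraph{Smoothing.}
For large $\sigma$, let $W=F*\sigma\varphi(\sigma\,\cdot)$. Then $W\in B_\sigma$ and $\|W\|_\infty\le C$. In case (a), $W$ is a polynomial in $\theta$ of degree at most $\sigma$. Since $F(r)-W(r)=\int\chi(\sigma(r-t))\,dF(t)$ and $\chi$ decays rapidly, on the range of $r$ in the table we have
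\begin{equation}\label{decomp}
F(r)-W(r)=-\sum_jd_j\chi(\sigma(r-r_j))+R_\sigma(r),\qquad|R_\sigma|\le C/\sigma .
\end{equation}
The remainder collects the absolutely continuous part of $dF$ and the reflected jumps. Because $\int\chi=0$, we also have $\sigma R_\sigma\to0$ almost everywhere.

\paragraph{One jump.}
A prior $G\in\mathcal L_L$ satisfies $G([j-\delta,j+\delta])\le4L\delta$ for all $\delta>0$. Hence $G(|r-r_j|\le l/\sigma)\le Cl^2\sqrt j/\sigma$ for $l\ge1$, and summing over $l$ gives
\begin{equation}\label{one}
d_j\int|\chi(\sigma(r-r_j))|\,dG\le C/\sigma .
\end{equation}
The positive and negative parts of $\chi$ each have integral $\|\chi\|_1/2$, and $\vartheta'$ is Lipschitz. For $G\in\mathcal D_L$ this gives the sharper bound
\begin{equation}\label{onesharp}
\Big|\int\chi(\sigma(r-r_j))\,dG\Big|\le\frac{L\|\chi\|_1}{2\sigma}\vartheta'(r_j)+\frac C{\sigma^2}.
\end{equation}

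\paragraph{Distant jumps.}
In cases (b) and (c), let $2\le J\le\sigma$ and $T_J(r)=\sum_{j>J}d_j|\chi(\sigma(r-r_j))|$. We have $d_j\le r_j-r_{j-1}$. So the jumps with $j>J$ in any interval of length $1/\sigma$ have total size at most $d_J+1/\sigma$, and $T_J\le CJ^{-1/2}$ everywhere. If $\theta\le J-1$, these jumps are at distance at least $J^{-1/2}\ge\sigma^{-1/2}$ from $r$, and then $T_J(r)\le C/\sigma$. Therefore
\begin{equation}\label{far}
\int T_J\,dG\le C/\sigma+CJ^{-1/2}G((J-1,\infty)).
\end{equation}

These bounds also give the limit of $E_k$ stated in Section~\ref{s5}. They hold equally for a nonnegative kernel $\varphi$, for which $|\chi|\le1/2$. Then \eqref{decomp} gives $\lim_kE_k\le d_1/2+CJ^{-1/2}$ for every $J$, while the first jump forces $E_k\ge d_1/2$.

\paragraph{The bias.}
Choose $J=\lceil s\log\sigma\rceil$ in case (b) and $J=\lceil\sigma^{2/(2q+3)}\rceil$ in case (c). The right side of \eqref{far} is then $O(1/\sigma)$ and $O(J/\sigma)$, respectively. Write $G(W)$ for the mean of $W(r)$ under $G$. By \eqref{decomp}--\eqref{far}, uniformly over the class,
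\begin{align}
|G(U)-G(W)|&\le CJ/\sigma&&\text{for $\mathcal L_L$, in all three cases},\label{bias}\\
|G(U)-G(W)|&\le\Big(\frac\pi2+\eta+o(1)\Big)\frac{L\Sigma_J}{2\sigma}&&\text{for $\mathcal D_L$, in cases (a) and (b)}.\label{biassharp}
\end{align}
For \eqref{biassharp}, the remainder contributes $o(1/\sigma)$ in case (a) by dominated convergence. In case (b) it is negligible because $\Sigma_J\to\infty$.

\paragraph{Estimating $G(W)$.}
Take $\sigma=(1-\eta)\sigma_N$. We show that $G(W)$ can be estimated with root mean squared error $O(N^{-\eta'})$. The upper bounds then follow from \eqref{bias} and \eqref{biassharp}, on letting $\eta\to0$.

In case (c), use $v_W$ and Lemma~\ref{low}(a).

In case (a), write $W=\sum_{j\le\sigma}w_j(\theta-h)^j$. This polynomial is bounded on $[0,h]$, so $|w_j|\le C^\sigma$. By the orthogonality of the Charlier polynomials, its unbiased estimate $v$ satisfies $\E_hv^2=\sum_jw_j^2j!h^j$. Since $p_\theta\le e^hp_h$ for $\theta\le h$,
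\begin{equation}\label{varcompact}
\sup_{\theta\le h}\E_\theta v(X)^2\le(C\sigma)^\sigma=N^{1-\eta+o(1)}.
\end{equation}

In case (b), put $g(\theta)=e^{-a\theta}W(2\sqrt\theta)$, so that $|g_k|\le C$. We have
\begin{equation}\label{Phi}
\Phi_t(z^2/4)=\tfrac c4\big(y^2\coth\tfrac t2-r^2\tanh\tfrac t2\big)
\end{equation}
and $|g(z^2/4)|\le C\exp\{\sigma|y|+a(y^2-r^2)/4\}$. For small fixed $t$, it follows that
\[
|g|\le C\exp\Big\{\frac{\sigma^2}{c\coth(t/2)-a}+\Phi_t\Big\},\qquad
\frac{\sigma^2}{c\coth(t/2)-a}=(1+O(t))\,t(1-\eta)^2k_N .
\]
Choose $t$ small and then $t'<t$ close to $t$. Lemma~\ref{lag}(ii) gives $|g_k|\le Ce^{t'((1-\eta)k_N-k)}$. Now use $v=\sum_{k\le(1-\eta/2)k_N}g_kv_k$. By Lemma~\ref{lag}(iii), the bias and standard deviation of its average are at most
\[
Ce^{(\delta-t'\eta/2)k_N}\qquad\text{and}\qquad CN^{-1/2}e^{(t_s+\delta)(1-\eta/2)k_N}.
\]
Both are $O(N^{-\eta'})$ for small $\delta$, because $e^{t_sk_N}=\sqrt N$. \qed

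\subsection{Lower bounds in Theorem~\ref{above}}

It suffices to treat $\mathcal D_L$. Take $\sigma=(1+\eta)\sigma_N$ in cases (a) and (b), and $\sigma=2\sigma_N$ in case (c). Take $J=\lfloor(1-\eta)s\log\sigma\rfloor$ in case (b), and $J=\lfloor\beta\sigma^{2/(2q+3)}\rfloor$ in case (c), where $\beta>0$ is a small constant.

\paragraph{A perturbation near the integers.}
Let $\psi_j(r)=\psi(\sigma(r-r_j))+\psi(\sigma(r+r_j))$, summed over all translates by multiples of $2\pi$ in case (a). Let $\Delta_0$ have density
\[
D(\theta)=\sum_{j\le J}w_j(\theta)\psi_j(r),
\]
where $w_j(\theta)=e^{-a(\theta-j)}$ in case (b), and $w_j=1$ otherwise.

Since $J\le\sigma^{2/3}$, the windows $|r-r_j|\le\sigma^{-1/2}$, $j\le J$, are disjoint for large $N$, and each contains exactly one jump of $F$. Their widths in $\theta$ tend to zero uniformly. Outside its window, $\psi_j$ is $O(\sigma^{-A}(1+r)^{-A})$ for every $A$. Hence $|D|\le1+o(1)$, and $D=o(1)$ uniformly at any fixed distance from the positive integers.

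On the $j$th window,
\[
F(r)w_j(\vartheta(r))\vartheta'(r)=\text{const}-d_j\vartheta'(r_j)I(r\ge r_j)+O(\sigma^{2/3}|r-r_j|).
\]
Since $\psi$ is odd and $d_j\vartheta'(r_j)\asymp1$, we get
\begin{equation}\label{gap}
|\Delta_0(U)|\ge\Big(\frac\pi2-\eta-o(1)\Big)\frac{\Sigma_J}\sigma .
\end{equation}
The $j$th window carries $|\Delta_0|$-mass $O(\sqrt j/\sigma)$. Consequently:
\begin{itemize}
\item in case (a), $\|\Delta_0\|\to0$;
\item in case (b), $\int e^{a\theta}d|\Delta_0|\le CJ^{3/2}\sigma^{-\eta}\to0$;
\item in case (c), $\int(1+\theta^q)\,d|\Delta_0|\le C\beta^{q+3/2}+o(1)$.
\end{itemize}

\paragraph{The perturbation is invisible.}
The function $\vartheta'\psi_j$ is even. Its Fourier transform vanishes on $[-\sigma,\sigma]$ in cases (b) and (c). In case (a), its Fourier coefficients of order less than $\sigma-1$ vanish.

In case (c), put $\Delta=\Delta_0$. It has mass zero, and Lemma~\ref{high} gives $\|f_\Delta\|_1\le CN^{-2}$.

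In case (a), put $\Delta=\Delta_0$. It annihilates all polynomials of degree less than $\sigma-1$. For fixed $\theta_0>0$, the identity $\sum_xp_\theta(x)p_{\theta'}(x)/p_{\theta_0}(x)=e^{(\theta-\theta_0)(\theta'-\theta_0)/\theta_0}$ gives
\[
\sum_x\frac{f_\Delta(x)^2}{p_{\theta_0}(x)}
=\sum_{j\ge\sigma-1}\frac{\big(\int(\theta-\theta_0)^jd\Delta\big)^2}{j!\,\theta_0^j}
\le N^{-1-\eta+o(1)} .
\]

In case (b), a small correction is needed. Let $g=e^{a\theta}D$, so that $\|g\|_1\to0$ and $\|g\|_2\le C\sigma$. The measure $g\,d\theta$ is the image of a measure on $\R$ whose Fourier transform vanishes on $[-\sigma,\sigma]$. Apply Lemma~\ref{strip} to $\ell_k(z^2/4)$, with half-width $2\sigma\tanh(t/2)/c$. By Lemma~\ref{lag}(i) and \eqref{Phi},
\[
|g_k|\le C\exp\{kt-\sigma^2\tanh(t/2)/c\}=C\exp\{kt-2(1+\eta)^2k_N\tanh(t/2)\}.
\]
For small fixed $t$, this is $O(N^{-\eta'})$ uniformly in $k\le(1+\eta)k_N$. Remove these Laguerre terms from $g$, and let $\Delta$ be the measure that Lemma~\ref{lag}(iv) associates with the resulting function. It has mass zero, and $\sum_xf_\Delta(x)^2b^x=o(1/N)$. Its density differs from $D$ by $O(N^{-\eta'})e^{-a\theta}$. Thus \eqref{gap} and the pointwise bounds on $D$ hold for $\Delta$ too, and $|\Delta|((\theta,\infty))=o(1)e^{-a\theta}$ uniformly in $\theta\ge0$.

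\paragraph{The two priors.}
The uniform law on $[0,1/L]$ satisfies the support, tail or moment constraint with room to spare. In case (b) this is because $(1-Lt)_+\le e^{-at}$. Lengthen its interval slightly and delete small neighborhoods of the positive integers. In case (b), also mix in a small multiple of the exponential law of rate $a$. This gives a fixed prior $G_0$ with three properties:
\begin{itemize}
\item its density is at most some $L'<L$, and is at most $\eta L$ within a fixed distance of the positive integers;
\item it is supported in $[0,h]$ in case (a), has tails at most $\frac32e^{-at}$ in case (b), and has $q$th moment less than $M$ in case (c);
\item $f_{G_0}\ge C^{-1}p_{\theta_0}$ for some $\theta_0>0$ in case (a), and $f_{G_0}(x)\ge C^{-1}b^{-x}$ in case (b).
\end{itemize}
Let $\Delta_\pm$ be the positive and negative parts of $\Delta$, which have equal mass. Define
\[
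G_\pm=(1-2\eta)L\Delta_\pm+\big(1-\tfrac12(1-2\eta)L\|\Delta\|\big)G_0 .
\]
By the bounds above, both priors belong to the class when $N$ is large and $\beta$ is small. Both dominate $G_0/2$, and in each case $\mathrm{TV}\to0$. By \eqref{lecam} and \eqref{gap},
\[
\eps_N\ge(1-2\eta)\Big(\frac\pi2-\eta-o(1)\Big)\frac{L\Sigma_J}{2\sigma}.
\]
In case (c) this has order $\sigma^{-(2q+1)/(2q+3)}$. In cases (a) and (b), letting $\eta\to0$ completes the proof of \eqref{claim}. \qed

\subsection{Proof of Corollary~\ref{md}}\label{D4}

Let $u_G(x)=\mathbb P_G(\theta<x\mid X=x)\in[0,1]$, and let $H^2$ denote the Hellinger sum in the statement. Given the training counts, $\hat S_n(\hat G)-\hat S_n(G)$ has variance at most $n$ and mean
\[
n\Big\{\hat G(U)-G(U)+\sum_x\big(f_G(x)-f_{\hat G}(x)\big)u_{\hat G}(x)\Big\}.
\]
The last sum is at most $2H$ in absolute value.

Construct $W$ as in Appendix~\ref{D2}, with $\sigma$ a sufficiently small fixed multiple of $\sigma_N$. By Lemma~\ref{low}(a), or by the inequality in \eqref{varcompact} in case (a), its unbiased estimate $v$ satisfies $\sup_{G\in\mathcal C}\E_Gv^2=O(m^{\gamma/2})$. Apply \eqref{bias} to both $G$ and $\hat G$, and then the Cauchy--Schwarz inequality:
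\[
|\hat G(U)-G(U)|\le\frac{CJ}\sigma+\Big|\sum_xv(x)\big(f_{\hat G}(x)-f_G(x)\big)\Big|\le\frac{CJ}\sigma+Cm^{\gamma/4}H .
\]
The regret is therefore at most $1+Cn(J^2/\sigma^2+m^{-\gamma/2})$. By Theorem~\ref{above} and \eqref{reduction}, this has the order of $\mathcal R_{n,m}(u,\mathcal C)$. \qed

\end{document}
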